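\documentclass[11pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{LemmaAndDef}[Theorem]{Lemma and Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pj}{\mathrm{P}}
\newcommand{\Uad}{U_{ad}}
\newcommand{\Uadh}{U_{ad}^h}
\newcommand{\ci}{c_{\mathrm{int}}}
\newcommand{\CF}{C_{\mathrm{FE}}}
\newcommand{\lup}{(\cdot)^l}
\newcommand{\ldown}{(\cdot)_l}
\newcommand{\dd}{\,\mathrm{d}}

\title{Optimal control on compact surfaces -- a projection proof\\ of the error estimate of Hinze and Vierling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\noindent\textbf{Abstract:}
We give a short proof of the a priori estimate of Hinze and Vierling for box-constrained linear-quadratic control of the Laplace--Beltrami equation on a closed $C^2$ curve or surface, discretized variationally on a shape-regular polyhedral approximation. The constant is unchanged. The exact and the discrete control are obtained by projecting two targets onto one convex set. These targets differ exactly by the finite element errors of the state and the adjoint state, and the estimate is read off from an elementary inequality for projections. The same argument covers controls of mean value zero on a connected surface.\par}

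\section{Introduction}

Let $\Gamma\subset\R^{n+1}$, $n=1,2$, be a compact $C^2$ hypersurface without boundary. Given $z\in L^2(\Gamma)$, $\alpha>0$ and real numbers $a<b$, this note deals with the problem
\begin{equation}\label{E:P}
\begin{split}
&\min_{u\in L^2(\Gamma),\,y\in H^1(\Gamma)}\ \frac12\|y-z\|^2+\frac\alpha2\|u\|^2\\
&\text{subject to}\quad u\in\Uad\quad\text{and}\quad -\Delta_\Gamma y+\mathbf c\,y=u\ \text{ weakly},
\end{split}
\end{equation}
where $\Uad=\{v\in L^2(\Gamma)\mid a\le v\le b\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Gamma)$. We take $\mathbf c=1$ except in Section~\ref{S:Zero}, which treats $\mathbf c=0$.

Hinze and Vierling \cite{HV12} approximate \eqref{E:P} by combining variational discretization \cite{Hin05} with Dziuk's surface finite elements \cite{Dzi88}. Their main result, \cite[Theorem 2.2]{HV12}, bounds the error in control and state by two finite element errors with fixed right-hand sides. Their proof follows the Euclidean one, see \cite{Hin05} and \cite[Chapter 3]{HPUU09}. It sets up the discrete optimality system, tests it against the continuous one, splits the difference of the adjoint states at an intermediate adjoint, and treats each part by Young's inequality and absorption.

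We prove the same theorem by checking, in one line, that the exact control solves the discrete problem for a shifted target. The error then appears directly in a difference of projections. The discrete optimality system, the splitting and both absorption steps drop out. Convexity remains the reason for the estimate, and it enters through the three-line Lemma~\ref{L:Proj}. For $\mathbf c=0$ this lemma also replaces the analysis of the discrete Lagrange multiplier in \cite[Lemma 4.1]{HV12}. No result of \cite{HV12} is used.

The tools are classical. Quadratic control problems are treated as minimum norm problems in \cite{Lue69}. Lemma~\ref{L:Proj} is the firm nonexpansiveness of projections, see \cite{Zar71} and \cite[Chapter 4]{BC17}. Regarding a given control as optimal for perturbed data is the perturbation method, for which we refer to Dontchev and Hager \cite{DH93} and to Tr\"oltzsch and Volkwein \cite{TV09}. Stability arguments are applied to variational discretization by Vierling \cite{Vie10}, through an implicit multifunction theorem, and by Jork \cite{Jor23}. For an inf-sup approach, which gives quasi-best approximation in other norms, see Gaspoz, Kreuzer, Veeser and Wollner \cite{GKVW19}. What we add is a shift of both components of the target for which firm nonexpansiveness is already the desired estimate, including its constant. We have not found this argument in the literature.

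\medskip
The signed distance $d$ to $\Gamma$ is $C^2$, with bounded Hessian and $|\nabla d|=1$, on a tubular neighborhood $\mathcal N$ of $\Gamma$, see \cite[Lemma 14.16]{GT98}. The point of $\Gamma$ closest to $x\in\mathcal N$ is
\[
\pi(x)=x-d(x)\nabla d(x).
\]

For a nonempty closed convex subset $K$ of a Hilbert space $H$, let $\Pj_K\xi$ be the point of $K$ nearest to $\xi$. Recall that for $k\in K$
\begin{equation}\label{E:Char}
k=\Pj_K\xi\quad\Longleftrightarrow\quad\langle k-\xi,k'-k\rangle_H\ge0\quad\forall k'\in K.
\end{equation}

Let $S:L^2(\Gamma)\to L^2(\Gamma)$ map a control to its state. From now on $u$ is the unique optimal control of \eqref{E:P}, $y=Su$, and $p=S^*(y-z)$. The gradient of the reduced cost at $u$ is $\alpha u+p$, so $\langle\alpha u+p,v-u\rangle\ge0$ for all $v\in\Uad$. By \eqref{E:Char} this means
\begin{equation}\label{E:Opt}
u=\Pj_{\Uad}(-p/\alpha).
\end{equation}

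\section{Discretization}

The setting is that of \cite{Dzi88,HV12}. The polyhedral surface $\Gamma^h\subset\mathcal N$ consists of uniformly shape-regular $n$-simplices of diameter at most $h$ with vertices on $\Gamma$, and $\pi$ maps it bijectively onto $\Gamma$. A function $v$ on $\Gamma$ is carried to $\Gamma^h$ by $v_l=v\circ\pi$, and $\lup$ is the inverse of $\ldown$. The norm and inner product of $L^2(\Gamma^h)$ are $\|\cdot\|_h$ and $\langle\cdot,\cdot\rangle_h$.

We need one geometric fact. It is known from \cite{Dzi88} and \cite[Lemma 5.1]{DE07}, and we include a proof.

\begin{LemmaAndDef}\label{L:Geo}
Let $\mu=\mathrm d\Gamma/\mathrm d\Gamma^h$ be the Jacobian of $\pi:\Gamma^h\to\Gamma$. There is a constant $\ci$ such that $|1-\mu|\le\ci h^2$ for small $h$. For any such constant and $\ci h^2<1$ we set
\[
\kappa_h=\frac{1+\ci h^2}{1-\ci h^2}.
\]
\end{LemmaAndDef}

\begin{proof}
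The linear interpolant of $d$ on a simplex $T$ of $\Gamma^h$ is zero. Hence $d=O(h^2)$ and $\nabla d\cdot\tau=O(h)$ on $T$, uniformly in $T$ and in unit vectors $\tau$ parallel to $T$. From $D\pi\,\tau=\tau-(\nabla d\cdot\tau)\nabla d-d\,D^2d\,\tau$ we get
\[
|D\pi\,\tau|=\sqrt{1-(\nabla d\cdot\tau)^2}+O(h^2)=1+O(h^2).
\]
So the singular values of the derivative of $\pi|_T$ are $1+O(h^2)$, and $\mu$ is their product.
\end{proof}

A change of variables gives
\begin{equation}\label{E:Norms}
(1-\ci h^2)\|v\|_h^2\le\|v^l\|^2\le(1+\ci h^2)\|v\|_h^2\qquad\forall v\in L^2(\Gamma^h).
\end{equation}

Let $V_h$ be the space of continuous piecewise linear functions on $\Gamma^h$. For $v\in L^2(\Gamma^h)$ define $S_hv\in V_h$ by
\begin{equation}\label{E:FE}
\int_{\Gamma^h}\nabla_{\Gamma^h}(S_hv)\cdot\nabla_{\Gamma^h}\varphi+\mathbf c\,(S_hv)\varphi\dd\Gamma^h=\langle v,\varphi\rangle_h\qquad\forall\varphi\in V_h,
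\end{equation}
and regard $S_h$ as a bounded operator on $L^2(\Gamma^h)$. With $\Uadh=\{v\in L^2(\Gamma^h)\mid a\le v\le b\}$, the discrete problem is
\begin{equation}\label{E:Ph}
\min_{v\in\Uadh}\ \frac12\|S_hv-z_l\|_h^2+\frac\alpha2\|v\|_h^2.
\end{equation}

As observed in \cite{HV12}, on either surface the projection onto the admissible set is pointwise truncation to $[a,b]$. Thus \eqref{E:Opt} gives $u_l=\Pj_{\Uadh}(-p_l/\alpha)$, that is,
\begin{equation}\label{E:Sign}
u_l\in\Uadh,\qquad\langle\alpha u_l+p_l,v-u_l\rangle_h\ge0\quad\forall v\in\Uadh.
\end{equation}

The error estimate will be an instance of the following classical inequality.

\begin{Lemma}\label{L:Proj}
Let $P$ be the projection onto a nonempty closed convex subset of a Hilbert space $H$, and let $Q=I-P$. Then for all $\xi,\eta\in H$
\[
\|P\xi-P\eta\|_H^2+\|Q\xi-Q\eta\|_H^2\le\|\xi-\eta\|_H^2.
\]
\end{Lemma}

\begin{proof}
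By \eqref{E:Char}, $\langle Q\xi,P\xi-P\eta\rangle_H\ge0\ge\langle Q\eta,P\xi-P\eta\rangle_H$. So the two vectors on the left have a nonnegative inner product, and their sum is $\xi-\eta$.
\end{proof}

We can now prove \cite[Theorem 2.2]{HV12}.

\begin{Theorem}[Order of Convergence]\label{T:Main}
Let $u$ and $u_h$ solve \eqref{E:P} and \eqref{E:Ph}, with states $y=Su$ and $y_h=S_hu_h$. If $h$ is small enough for Lemma~\ref{L:Geo} to apply and $\ci h^2<1$, then
\begin{equation}\label{E:Main}
\alpha\|u_h^l-u\|^2+\|y_h^l-y\|^2\le\kappa_h\Big(\frac1\alpha\big\|\big(\lup S_h^*\ldown-S^*\big)(y-z)\big\|^2+\big\|\big(\lup S_h\ldown-S\big)u\big\|^2\Big).
\end{equation}
\end{Theorem}

\begin{proof}
The two functions on the right are the lifts of
\[
\sigma=S_h^*(y-z)_l-p_l\qquad\text{and}\qquad\rho=S_hu_l-y_l.
\]
Give $H=L^2(\Gamma^h)\times L^2(\Gamma^h)$ the norm $\|(v,w)\|_H^2=\alpha\|v\|_h^2+\|w\|_h^2$. Let $P$ be the projection onto the closed convex set $\{(v,S_hv)\mid v\in\Uadh\}$, and consider the targets
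\[
\xi=(0,z_l),\qquad\eta=\xi+(\sigma/\alpha,\rho).
\]
Problem \eqref{E:Ph} says that $P\xi=(u_h,y_h)$. Moreover $P\eta=(u_l,S_hu_l)$ by \eqref{E:Char}. Indeed, $(u_l,S_hu_l)-\eta=(u_l-\sigma/\alpha,\,y_l-z_l)$, and for $v\in\Uadh$ we have by \eqref{E:Sign}
\[
\big\langle(u_l-\sigma/\alpha,\,y_l-z_l),\,(v-u_l,\,S_h(v-u_l))\big\rangle_H=\langle\alpha u_l+p_l,v-u_l\rangle_h\ge0.
\]
The first component of $P\xi-P\eta$ is therefore $u_h-u_l$, and the second component of $Q\xi-Q\eta$ is $y_l-y_h$. Lemma~\ref{L:Proj} gives
\begin{equation}\label{E:Core}
\alpha\|u_h-u_l\|_h^2+\|y_h-y_l\|_h^2\le\|\xi-\eta\|_H^2=\frac1\alpha\|\sigma\|_h^2+\|\rho\|_h^2,
\end{equation}
and \eqref{E:Norms} turns this into \eqref{E:Main}.
\end{proof}

The two components that we ignored may be kept. They add $\|y_h-S_hu_l\|_h^2$ and $\alpha\|u_h-u_l+\sigma/\alpha\|_h^2$ to the left of \eqref{E:Core}, and they are the squares lost to Young's inequality in \cite{HV12}. Note also that the proof works for arbitrary bounded linear operators $S$ and $S_h$.

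Theorem~\ref{T:Main} uses no approximation property of $S_h$. To obtain a rate one inserts, as in \cite{HV12}, the finite element estimate
\begin{equation}\label{E:Dziuk}
\big\|\big(\lup S_h\ldown-S\big)v\big\|\le\CF h^2\|v\|\qquad\forall v\in L^2(\Gamma),
\end{equation}
which for sufficiently smooth $\Gamma$ goes back to \cite{Dzi88}. Our operators $S$ and $S_h$ are self-adjoint, so whenever \eqref{E:Dziuk} holds,
\[
\alpha\|u_h^l-u\|^2+\|y_h^l-y\|^2\le\kappa_h\CF^2h^4\Big(\frac1\alpha\|y-z\|^2+\|u\|^2\Big).
\]
Without self-adjointness \eqref{E:Dziuk} gives the same order. Indeed, with $T_h=\lup S_h\ldown$, a change of variables shows $(S_h^*v_l)^l=\mu^l\,T_h^*(v/\mu^l)$. Here $\mu^l=1+O(h^2)$ and $\|T_h^*-S^*\|=\|T_h-S\|\le\CF h^2$ in the operator norm.

\section{The case $\mathbf c=0$}\label{S:Zero}

Now let $\mathbf c=0$, let $\Gamma$ be connected, and let $a<0<b$. Following \cite[Section 4]{HV12}, we normalize $z$ and the states to have mean value zero, and we add to $\Uad$ and $\Uadh$ the condition of mean value zero on $\Gamma$ and $\Gamma^h$, respectively. The operators $S$ and $S_h$ subtract the mean from their argument and return the solution with mean value zero of the state equation and of \eqref{E:FE}. They are again bounded and self-adjoint, and \eqref{E:Opt} remains valid. We write $|E|$ for the surface measure of a set $E$.

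Adding a constant to $v$ changes its squared distance to all functions of mean value zero by the same amount. It therefore does not affect the projection onto the admissible set, on either surface. Consequently
\begin{equation}\label{E:Shift}
\Pj_{\Uad}v=\Pj_{[a,b]}(v+m),
\end{equation}
where $\Pj_{[a,b]}$ is pointwise truncation and $m\in\R$ is chosen, by the intermediate value theorem, to give the right-hand side mean value zero.

Projection and lift need no longer commute. To bound the defect we use a competitor that is unchanged on the active set. This device is familiar from Casas and Raymond \cite{CR06}, see also \cite[Section 3]{AMPR17}.

\begin{Lemma}\label{L:Mass}
Let $v\in L^2(\Gamma)$ and $w=\Pj_{\Uad}v$, and suppose that $\mathcal I=\{a<w<b\}$ has positive measure. Then for all $h$ below a threshold that may depend on $v$,
\[
\big\|(\Pj_{\Uadh}v_l)^l-w\big\|\le\frac{C_m h^2}{\sqrt{|\mathcal I|}},\qquad C_m=2\ci\max(|a|,|b|)\,|\Gamma|.
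\]
\end{Lemma}

\begin{proof}
Fix $\delta>0$ such that $E=\{a+\delta\le w\le b-\delta\}$ has measure at least $|\mathcal I|/2$. Let $E_h\subset\Gamma^h$ be its preimage under $\pi$, and let $t=|E_h|^{-1}\int_{\Gamma^h}w_l\dd\Gamma^h$. Since $w$ has mean value zero, Lemma~\ref{L:Geo} gives
\begin{equation}\label{E:t}
|t|\,|E_h|=\Big|\int_{\Gamma^h}(1-\mu)w_l\dd\Gamma^h\Big|\le\frac{C_mh^2}{2(1-\ci h^2)},\qquad|E_h|\ge\frac{|\mathcal I|}{2(1+\ci h^2)}.
\end{equation}
For small $h$ we thus have $|t|\le\delta$, so that $\hat w=w_l-t\chi_{E_h}$ lies in $\Uadh$.

Put $g=v_l+m$ with $m$ from \eqref{E:Shift}, and $\tilde w=\Pj_{\Uadh}v_l=\Pj_{\Uadh}g$. Truncation maps $g$ to $w_l$ and fixes $\tilde w$. By Lemma~\ref{L:Proj} for truncation, and then by the minimality of $\tilde w$,
\[
\|w_l-\tilde w\|_h^2+\|g-w_l\|_h^2\le\|g-\tilde w\|_h^2\le\|g-\hat w\|_h^2=\|g-w_l\|_h^2+t^2|E_h|.
\]
The equality holds because $g=w_l$ on $E_h$. Hence $\|w_l-\tilde w\|_h\le|t|\sqrt{|E_h|}$. With \eqref{E:Norms} and \eqref{E:t} this yields $\|\tilde w^l-w\|\le\kappa_hC_mh^2/\sqrt{2|\mathcal I|}$, and $\kappa_h\le\sqrt2$ for small $h$.
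\end{proof}

As $|\mathcal I|^{-1/2}\le|\Gamma|^{1/2}/|\mathcal I|$, the lemma contains \cite[Corollary 4.2]{HV12}, with a better dependence on the inactive set.

It applies to $v=-p/\alpha$, for which $w=u$. To see this, note that $u\in H^1(\Gamma)$ by \eqref{E:Shift}, with zero gradient almost everywhere outside $\mathcal I=\{a<u<b\}$. If $|\mathcal I|$ were zero, $u$ would be constant and hence zero. Then $\mathcal I=\Gamma$, a contradiction.

Since $\kappa_h\to1$, the next result contains \cite[Theorem 4.3]{HV12}.

\begin{Theorem}\label{T:Zero}
In the setting of this section let $u$ and $u_h$ solve \eqref{E:P} and \eqref{E:Ph}, with states $y$ and $y_h$, and put $\tilde u_h=\big(\Pj_{\Uadh}(-p_l/\alpha)\big)^l$. For $h$ as in Theorem~\ref{T:Main},
\[
\alpha\|u_h^l-\tilde u_h\|^2+\|y_h^l-y\|^2\le\kappa_h\Big(\frac1\alpha\big\|\big(\lup S_h^*\ldown-S^*\big)(y-z)\big\|^2+\big\|\lup S_h\ldown\tilde u_h-y\big\|^2\Big).
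\]
\end{Theorem}

\begin{proof}
The derivation of \eqref{E:Core} uses only that $\Uadh$ is closed and convex and that $u_l$ satisfies \eqref{E:Sign}. By \eqref{E:Char}, the function $(\tilde u_h)_l$ satisfies \eqref{E:Sign} for the present $\Uadh$. So \eqref{E:Core} holds with $(\tilde u_h)_l$ in place of $u_l$, also in the definition of $\rho$. Now apply \eqref{E:Norms}.
\end{proof}

Finally, write $T_h\tilde u_h-y=(T_h-S)u+T_h(\tilde u_h-u)$, with $T_h=\lup S_h\ldown$ as before. For small $h$, Theorem~\ref{T:Zero} and Lemma~\ref{L:Mass} give
\[
\begin{split}
\|u_h^l-u\|\le\sqrt{\kappa_h}\bigg(&\frac1\alpha\big\|\big(\lup S_h^*\ldown-S^*\big)(y-z)\big\|+\frac1{\sqrt\alpha}\|(T_h-S)u\|\\
&+\Big(1+\frac{\|T_h\|}{\sqrt\alpha}\Big)\frac{C_mh^2}{\sqrt{|\mathcal I|}}\bigg).
\end{split}
\]
If \eqref{E:Dziuk} holds for the operators of this section, then $\|T_h\|\le\|S\|+\CF h^2$ and the right-hand side is $O(h^2)$.

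\end{document}
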